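# Estimation Faster than $\sqrt G$ under Strong Dependence in Clustered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependence within clusters is usually graded by the largest eigenvalue of the error covariance matrix, which governs the accuracy of least squares. This paper asks whether the same eigenvalue limits every estimator, and shows that it does not. We obtain the minimax rate for the regression coefficients when the errors are symmetric and unimodal, there are at least three regressors, and the unknown directions of dependence vary across clusters. The rate depends on three eigenvalues. For $G$ clusters of size $N$, it is $G^{-1}+G^{-1/2}N^{-1/4}$ with one strong factor per cluster, $\{G\log\min(G,N)\}^{-1/2}$ with two, and the familiar $G^{-1/2}$ with three or more. One estimator attains all these rates without knowing the type of dependence, and it yields a chi-square Wald test. We also treat a Gaussian one-factor model in which the loadings are not explained by the regressors. There the minimax rate is $G^{-1}+G^{-1/2}N^{-1/8}$, even for a mean.

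## 1. Introduction

Households in a district, or workers in a firm, are exposed to common shocks, and averaging over them does not remove these shocks (Moulton 1990). With $G$ strongly dependent clusters, pooled ordinary least squares (POLS) converges at the rate $\sqrt G$ at best, however large the clusters are (Hansen and Lee 2019; Djogbenou et al. 2019). The average of the cluster-specific estimates also converges at the rate $\sqrt G$ (Dey et al. 2026b). Dey et al. (2026a) call dependence weak, semi-strong or strong according to the growth of the largest eigenvalue of the within-cluster covariance matrix $\Omega_g$, and they propose a test of the type. Suppose that their test finds strong dependence. Is the loss of precision a property of the data, or only of these estimators?

Generalized least squares (GLS) does not settle the question, because each $\Omega_g$ is different and is observed through a single draw. The closest work concerns a common mean with unknown, unequal variances. It goes back to Neyman and Scott (1948), and recent treatments include Chierichetti et al. (2014), Pensia et al. (2019) and Han et al. (2026). For spherical Gaussian observations in two or more dimensions, Compton and Valiant (2024) attain the known-variance rate up to logarithms, apart from the contribution of the best observation. Diakonikolas et al. (2025) allow general covariance matrices, a fraction of which have a bounded largest eigenvalue. The gains in this literature arise because some observations are much more precise than others. When all clusters have the same strongly dependent spectrum, these results give nothing better than $G^{-1/2}$.

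We show that large gains are nevertheless available. With one factor $f_g$, the estimate from cluster $g$ is approximately $\theta+B_gf_g$ for an unknown vector $B_g$. Some factors are of order $1/G$ by chance, so some cluster estimates are very close to $\theta$. If the directions $B_g$ vary, then $\theta$ is the only point at which the estimates accumulate in this way. Singular densities are known to permit fast estimation (Ibragimov and Has'minskii 1981). The difficulty here is that the density depends on $G$ unknown matrices.

Our main result identifies the index of dependence that governs estimation. Let $h_{g1}\ge h_{g2}\ge h_{g3}$ be the orders of the three largest eigenvalues of the normalized score covariance $X_g'\Omega_gX_g/N_g$. For least squares, cluster $g$ is worth $N_g/h_{g1}$ independent observations. For the best estimator, when clusters are sufficiently numerous, it is worth

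$$
N_g\,\frac{1+\tfrac12\log(h_{g2}/h_{g3})}{\sqrt{h_{g1}h_{g2}}}. \tag{1}
$$

The upper and lower bounds agree up to constants. They allow unequal cluster sizes and mixtures of dependence types.

Section 2 gives the model, the estimators and the results. Section 3 evaluates the rates in factor designs, including one from Dey et al. (2026a). Section 4 concludes, and Appendix A contains the proofs.

## 2. Methodology

### 2.1 Model and eigenvalue structure

The model is

$$
Y_g=X_g\theta+\epsilon_g,\qquad g=1,\dots,G,
$$

where $X_g$ is $N_g\times k$. Let $\mathcal F_g$ contain $X_g$ and, possibly, unobserved characteristics of the cluster, such as its factor loadings.

The numbers $k$, $K\ge1$ and $\kappa\in(0,1]$ are fixed, and everything else may change with $G$. The letters $c$ and $C$ denote positive constants that depend only on $(k,K,\kappa)$. We write $a\asymp b$ for $ca\le b\le Ca$, $a\vee b$ for the maximum, and $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue.

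**Assumption 1.** The pairs $(\mathcal F_g,\epsilon_g)$ are independent across $g$. Almost surely, $\mathbb E[\epsilon_g\mid\mathcal F_g]=0$, $\mathbb E[\epsilon_g\epsilon_g'\mid\mathcal F_g]=\Omega_g\succeq K^{-1}I_{N_g}$, and $K^{-1}N_gI_k\preceq X_g'X_g\preceq KN_gI_k$.

Define the cluster estimate, its error and its conditional covariance by

$$
\hat\theta_g=(X_g'X_g)^{-1}X_g'Y_g,\qquad z_g=\hat\theta_g-\theta,\qquad V_g=(X_g'X_g)^{-1}X_g'\Omega_gX_g(X_g'X_g)^{-1}.
$$

**Assumption 2.** We have $k\ge3$, and there are non-random numbers $1\ge\sigma_{g1}\ge\sigma_{g2}\ge\sigma_{g3}\ge N_g^{-1/2}$ such that $K^{-1}\le\lambda_j(V_g)/\sigma_{gj}^2\le K$ almost surely, for $j=1,2,3$.

Put $h_{gj}=N_g\sigma_{gj}^2$. The weak, semi-strong and strong rates for the score in Dey et al. (2026a, Assumption 3) correspond to $h_{g1}\asymp1$, $h(N_g)$ and $N_g$. They leave $h_{g2}$ and $h_{g3}$ free. By the Courant–Fischer theorem,

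$$
K^{-2}\le N_g\lambda_j(V_g)\le K\lambda_j(\Omega_g). \tag{2}
$$

Hence $h_{g2}$ and $h_{g3}$ are bounded if the errors consist of one factor and a weakly dependent remainder.

**Assumption 3.** Given $\mathcal F_g$, the vector $V_g^{-1/2}z_g$ has an even density $p$ with convex upper level sets, and $p(\xi)\le K(1+\|\xi\|)^{-k-3}$.

Gaussian errors satisfy Assumption 3, as do multivariate $t$ errors with at least three degrees of freedom. The density is unknown and may differ across clusters.

**Assumption 4.** The clusters can be partitioned into groups $\mathcal S$, within which $(\sigma_{g1},\sigma_{g2},\sigma_{g3})$ is constant, such that every group satisfies

$$
\text{(a)}\quad\frac1{|\mathcal S|}\sum_{g\in\mathcal S}\mathbb E\big[(I_k+V_g/\sigma_{g3}^2)^{-1}\big]\succeq\kappa I_k,
\qquad
\text{(b)}\quad\frac1{|\mathcal S|}\sum_{g\in\mathcal S}\mathbb E\big[V_g/\sigma_{g1}^2\big]\succeq\kappa I_k .
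$$

The partition need not be known. Nearly balanced clusters of the same type may form one group, in which case the $\Omega_g$ may be non-random. With random loadings, a group may be a single cluster.

Part (a) excludes a direction that is highly variable in almost all clusters. Part (b) is the usual condition that the average covariance is non-singular at its own rate; compare Dey et al. (2026b, Assumption A5). With one factor, the usual condition is enough.

**Lemma 2.1.** *Under Assumption 2 with $\sigma_{g2}=\sigma_{g3}$ for all $g$, Assumption 4(b) implies Assumption 4(a), with $\kappa$ replaced by $\kappa/\{2K(K+1)\}$.*

**Definition 1.** For $s\ge0$, let

$$
J_g(s)=\frac{1+\log\{(\sigma_{g2}\vee s)/(\sigma_{g3}\vee s)\}}{(\sigma_{g1}\vee s)(\sigma_{g2}\vee s)},\qquad J(s)=\sum_{g=1}^GJ_g(s).
$$

For $0<n<G$, let $\delta_G(n)$ solve $s^2J(s)=n$, and write $\delta_G=\delta_G(1)$.

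The function $s^2J(s)$ is continuous and increases strictly from $0$ until it reaches $G$, so the solution is unique. The value $J_g(0)$ is the index (1), and $\delta_G=J(0)^{-1/2}$ whenever $J(0)\ge\max_g\sigma_{g3}^{-2}$. Differentiation also shows that

$$
sJ(s)\ \text{ is non-decreasing on }(0,\sigma_*],\qquad\text{where }\sigma_*=\min_g\sigma_{g1}. \tag{3}
$$

**Assumption 5.** As $G\to\infty$, $\delta_G/\sigma_*\to0$.

Under weak dependence, this is the condition $\max_gN_g/\sum_gN_g\to0$. If all clusters are strongly dependent, it holds automatically.

### 2.2 Proposed estimator and minimax rate

For $1<m<G$, let $(\tilde\theta,\tilde\tau)$ be a measurable global minimizer of

$$
L(t,\tau)=\sum_{g=1}^G\log\big(\tau^2+\|\hat\theta_g-t\|^2\big)-2m\log\tau,\qquad t\in\mathbb R^k,\ \tau>0 .
$$

A minimizer exists almost surely. Indeed, the $\hat\theta_g$ are distinct, so $L\to\infty$ as $\tau\to0$ or $\|t\|+\tau\to\infty$. With $r_g=\hat\theta_g-\tilde\theta$ and $w_g=(\tilde\tau^2+\|r_g\|^2)^{-1}$, the first-order conditions are

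$$
\sum_{g=1}^Gw_gr_g=0,\qquad\sum_{g=1}^Gw_g=m/\tilde\tau^2. \tag{4}
$$

The criterion is a spherical Student $t$ likelihood (Kent and Tyler 1991) with $km/(G-m)$ degrees of freedom, a number that tends to zero here. Weighting by inverse squared residuals is an idea of Neyman and Scott (1948). The estimator uses neither the $\sigma_{gj}$ nor a preliminary test.

**Theorem 2.1.** *Under Assumptions 1–3 and 4(a), there is a constant $m_0=m_0(k,K,\kappa)$ such that, for $m\ge m_0$, $Cm\le n<G$ and $y\ge1$,*

$$
\mathbb P\big(\|\tilde\theta-\theta\|>Cy\,\delta_G(n)\big)\le e^{-cn}+(2y)^{-cm}.
$$

*If Assumption 5 also holds and $m\ge m_0$ is fixed, then $\|\tilde\theta-\theta\|=O_P(\delta_G)$.*

The proof combines a lower bound on the expected criterion (Lemma A.2), an exponential inequality (Lemma A.3) and a localization argument (Lemma A.4). The next theorem shows that the rate cannot be improved, even by using the full data and knowing all the $\sigma_{gj}$.

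**Theorem 2.2.** *Fix non-random regressors as in Assumption 1, and numbers $\sigma_{gj}$ as in Assumption 2 with $\delta_G\le\sigma_*$. There is a conditionally Gaussian model with $\lambda_j(\Omega_g)\asymp h_{gj}$, $j=1,2,3$, that satisfies Assumptions 1–4 with constants depending only on $(k,K)$, and in which every estimator $\check\theta$ obeys*

$$
\sup_\theta\mathbb P_\theta\big(\|\check\theta-\theta\|\ge c\,\delta_G\big)\ge\tfrac14 .
$$

*In the same model, every unbiased estimator that is linear in the outcomes has mean squared error at least $(\sum_gN_g/h_{g1})^{-1}$.*

Thus $\delta_G$ is the minimax rate. Taking $(\sigma_{g1},\sigma_{g2},\sigma_{g3})=(1,N^{-1/2},N^{-1/2})$ and using (2) and Lemma 2.1 gives the leading case.

**Corollary 2.1.** *Let $k\ge3$ and $N\le N_g\le KN$, and let Assumptions 1 and 3 hold. Suppose that $\operatorname{tr}(X_g'\Omega_gX_g)\asymp N^2$, $\lambda_2(\Omega_g)\le K$ and $G^{-1}\sum_g\mathbb EV_g\succeq\kappa I_k$. Then, for a sufficiently large fixed $m$,*

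$$
\|\tilde\theta-\theta\|=O_P\big(G^{-1}+G^{-1/2}N^{-1/4}\big).
$$

Under the same conditions, the mean squared errors of POLS and of $G^{-1}\sum_g\hat\theta_g$ are of exact order $G^{-1}$.

For inference, define

$$
\hat H=\sum_{g=1}^G\big(w_gI_k-2w_g^2r_gr_g'\big),\qquad\hat\Sigma=\sum_{g=1}^Gw_g^2r_gr_g',\qquad\hat\Xi=\hat H^{-1}\hat\Sigma\hat H^{-1}.
$$

**Theorem 2.3.** *Under Assumptions 1–4, if $m\to\infty$ and $\delta_G(m)/\sigma_*\to0$, then*

$$
\hat\Xi^{-1/2}(\tilde\theta-\theta)\xrightarrow{d}N(0,I_k),\qquad(\tilde\theta-\theta)'\hat\Xi^{-1}(\tilde\theta-\theta)\xrightarrow{d}\chi^2_k .
$$

*With probability tending to one, all eigenvalues of $\hat\Xi$ are $\asymp\delta_G(m)^2/m$.*

**Remark 1.** Letting $m$ diverge slowly removes the need to know $m_0$. By (3), the radius $\delta_G(m)/\sqrt m$ is at most $\sqrt m\,\delta_G$. It equals $\delta_G$ when $J(0)\ge m\max_g\sigma_{g3}^{-2}$. In Corollary 2.1, this means $G\ge m\sqrt N$.

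**Remark 2.** Neither Assumption 3 nor Assumption 4 can simply be dropped.

1. With an intercept and Gaussian errors with $\Omega_g=I+\mathbf 1\mathbf 1'$, Assumption 4 fails as the clusters grow. The Fisher information for the intercept is $\sum_gN_g/(1+N_g)\le G$.
2. Let $z_g=f_g\omega_g+N^{-1/2}\zeta_g$, with independent components and with within-cluster residuals independent of $z_g$. Here $\omega_g$ is an unobserved loading that is uniform on the sphere, and $\zeta_g$ is standard normal. Give $f_g$ an even density whose square root is smooth and supported on $1/2\le|f|\le2$. Only unimodality fails. The law of $f_g\omega_g$ has finite Fisher information for location, and adding noise cannot increase it.

In both cases, $G^{-1/2}$ is the best rate.

### 2.3 Loadings not explained by the regressors

Section 2.2 excludes the intercept-only model, and it excludes factors that move every $\hat\theta_g$ in the same direction. In these cases the within-cluster residuals can still reveal which factors are small. Let $M_g=I-X_g(X_g'X_g)^{-1}X_g'$, and allow any $k\ge1$.

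**Assumption 6.** We have $N\le N_g\le KN$. Given $\mathcal F_g$, $\epsilon_g=\ell_gf_g+u_g$, where $f_g\sim N(0,1)$ and $u_g\sim N(0,\Psi_g)$ are independent, $\|\ell_g\|^2\le KN$ and $\Psi_g\preceq KI$. For some unknown constant $\sigma_u^2$,

$$
\mathbb E\big(\operatorname{tr}\Psi_g/N_g-\sigma_u^2\big)^2\le K/N,\qquad\mathbb P\big(\|M_g\ell_g\|^2<N_g/K\big)\le K/N .
$$

Thus the average idiosyncratic variance is nearly common, and part of the loading vector lies outside the span of the regressors. Let $s_g^2=\|M_gY_g\|^2/N_g$ and $G_0=\lceil GN^{-1/4}\rceil$. Define $\bar\theta$ as the average of $\hat\theta_g$ over the $G_0$ clusters with the smallest $s_g^2$.

**Theorem 2.4.** *Let $\bar\delta_G=G^{-1}+G^{-1/2}N^{-1/8}$. Under Assumptions 1 and 6, as $G,N\to\infty$,*

$$
\|\bar\theta-\theta\|=O_P(\bar\delta_G).
$$

*Conversely, for any non-random regressors as in Assumption 1 with $N\le N_g\le KN$, there is a model satisfying Assumptions 1 and 6, with a larger constant $K$, in which every estimator obeys $\sup_\theta\mathbb P_\theta(\|\check\theta-\theta\|\ge c\,\bar\delta_G)\ge1/4$.*

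## 3. Analytical Illustrations

### 3.1 Rates in factor designs

Table 1 evaluates Definition 1 for clusters of equal size $N\ge2$.

**Table 1.** Orders of magnitude under Assumptions 1–4.

| Dependence | $(h_1,h_2,h_3)$ | Index (1) | Minimax error | POLS error |
|---|---|---|---|---|
| Weak | $(1,1,1)$ | $N$ | $(NG)^{-1/2}$ | $(NG)^{-1/2}$ |
| One semi-strong factor | $(h,1,1)$ | $N/\sqrt h$ | $\sqrt{h/N}\,G^{-1}+h^{1/4}(NG)^{-1/2}$ | $h^{1/2}(NG)^{-1/2}$ |
| Three semi-strong factors | $(h,h,h)$ | $N/h$ | $h^{1/2}(NG)^{-1/2}$ | $h^{1/2}(NG)^{-1/2}$ |
| One strong factor | $(N,1,1)$ | $\sqrt N$ | $G^{-1}+G^{-1/2}N^{-1/4}$ | $G^{-1/2}$ |
| Two strong factors | $(N,N,1)$ | $\log N$ | $\{G\log\min(G,N)\}^{-1/2}$ | $G^{-1/2}$ |
| Three strong factors | $(N,N,N)$ | $1$ | $G^{-1/2}$ | $G^{-1/2}$ |

The largest eigenvalue does not even rank the designs correctly. If $G\ge\sqrt N$ and $h/\sqrt N\to\infty$, one strong factor is less harmful than three semi-strong factors.

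The last three rows can also have identical second moments. In the model of Theorem 2.2, rescale the eigenvalues by bounded factors so that $\operatorname{tr}V_g$ is the same in the three rows. Then $\mathbb E\Omega_g$ is the same, and so are the means of the squared scores used by Dey et al. (2026a).

Unequal sizes and mixed types combine additively. Suppose that some clusters are weakly dependent and the others have one strong factor, and that it is not known which are which. Under Assumptions 1–5, the minimax error is

$$
\Big(\sum_{g\ \mathrm{weak}}N_g+\sum_{g\ \mathrm{strong}}\sqrt{N_g}\Big)^{-1/2},
$$

provided that the quantity in parentheses is at least $\max_gN_g$.

### 3.2 A design with independent loadings

Design SD2 of Dey et al. (2026a) has an intercept, one factor with loadings drawn from $U(0.5,1.5)$, and idiosyncratic variances drawn from $U(0.5,4.5)$. Take Gaussian errors, regard the draws as random and independent, and let the cluster sizes grow at a common rate $N$. Then

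$$
\|M_g\ell_g\|^2=\|\ell_g-\mathbf 1\|^2-\|(I-M_g)(\ell_g-\mathbf 1)\|^2 .
$$

The first term has mean $N_g/12$ and variance $O(N)$, and the second has mean $k/12$. The Chebyshev and Markov inequalities give Assumption 6 with $\sigma_u^2=2.5$. By Theorem 2.4, POLS is not rate-optimal in this design, even when it is simply the grand mean.

## 4. Conclusion

The largest eigenvalue of the within-cluster covariance matrix does not determine how accurately the coefficients can be estimated. When the directions of dependence vary and the errors are symmetric and unimodal, the minimax rate depends on three eigenvalues of the score covariance. With sufficiently many clusters, a strongly dependent cluster of size $N$ is worth $\sqrt N$, $\log N$ or a bounded number of observations, according as one, two or at least three factors enter its score. In the model of Section 2.3, it is worth $N^{1/4}$ observations.

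These results concern rates, and we report no finite-sample evidence. The criterion $L$ is not convex, and the theory applies to its global minimizer. Asymmetric errors and inference based on $\bar\theta$ remain to be studied.

## Appendix A. Proofs

Both estimators are translation equivariant, so we set $\theta=0$ in the upper bounds. Write

$$
Q_g(s)=\mathbb E\frac1{s^2+\|z_g\|^2},\qquad Q=\sum_gQ_g,\qquad\hat\Phi(s)=\sum_g\frac{s^2}{s^2+\|z_g\|^2},\qquad\Phi(s)=\mathbb E\hat\Phi(s)=s^2Q(s).
$$

The function $Q$ decreases, while $\Phi$ and $\hat\Phi$ increase. We use three standard facts.

- **Anderson's theorem** (Anderson 1955). If $z$ has an even density with convex upper level sets, then $\mathbb P(\|z-vt\|\le r)$ is non-increasing in $v\ge0$. By integration, so is $\mathbb E\exp(-\|z-vt\|^2/r^2)$.
- **Chernoff's bound.** A sum of independent $[0,1]$-valued variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
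- **The two-point bound** (Tsybakov 2009, Chapter 2). If the laws under two parameters at distance $s$ have Hellinger affinity at least $7/8$, then every estimator errs by at least $s/2$ with probability at least $1/4$ under one of them. For product laws, one minus the affinity is subadditive.

**Proof of Lemma 2.1.** Fix orthogonal unit vectors $e$ and $v$. Let $\omega$ be a leading unit eigenvector of $V_g$, and put $a=\{1-(e'\omega)^2\}\vee(\sigma_{g3}^2/\sigma_{g1}^2)$. The spectral decomposition gives

$$
e'(I_k+V_g/\sigma_{g3}^2)^{-1}e\ge a/(K+1).
$$

Since $(v'\omega)^2\le1-(e'\omega)^2$, we also have $v'V_gv\le2K\sigma_{g1}^2a$. Combine the two inequalities, take expectations, and average over the group. ∎

In the next two lemmas, $\mathbb E_g$ and $\mathbb P_g$ are conditional on $\mathcal F_g$, and we drop $g$ from other symbols. In an eigenbasis of $V$, write $z_j=\sqrt{\mu_j}\,\xi_j$ with $\mu_j=\lambda_j(V)$. Define

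$$
\pi(r)=\prod_{j=1}^k\min(1,r/\sqrt{\mu_j}).
$$

Note that $\pi(r)\le\pi(ar)\le a^k\pi(r)$ for $a\ge1$.

**Lemma A.1.** *Under Assumptions 1–3, the following hold for $r,s>0$.*

1. $\mathbb P_g(\|z\|\le r)\asymp\mathbb E_ge^{-\|z\|^2/r^2}\asymp\pi(r)$.
2. $\mathbb E_g(s^2+\|z\|^2)^{-1}\asymp\int_s^\infty\pi(r)r^{-3}dr\asymp\int_{s\vee\sigma_3}^\infty\pi(r)r^{-3}dr\asymp J_g(s)$. *In particular, $Q\asymp J$.*
3. *If $s\le\sigma_1$ and the unit vector $e$ satisfies $e'Ve\ge\kappa\sigma_1^2/2$, then $\mathbb E_g[(e'z)^2(s^2+\|z\|^2)^{-2}]\ge cJ_g(s)$.*

**Proof.** *Part 1.* Let $\xi_-$ collect the coordinates with $\mu_j\le r^2$. Bound the density by $K(1+\|\xi_-\|)^{-k-3}$, and integrate the other coordinates against $e^{-\mu_j\xi_j^2/r^2}$. This gives

$$
\mathbb E_g\big[(1+\|\xi_-\|^2)e^{-\|z\|^2/r^2}\big]\le C\pi(r), \tag{A.1}
$$

which implies both upper bounds.

By Markov's inequality, the box $\{|z_j|\le\sqrt{2k\mu_j}\text{ for all }j\}$ has probability at least $1/2$. It is covered by $C/\pi(r)$ balls of radius $r$. By Anderson's theorem, none of them is more probable than the ball centered at zero. This gives both lower bounds.

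*Part 2.* The first relation follows from Part 1 and

$$
(s^2+\|z\|^2)^{-1}\asymp(s\vee\|z\|)^{-2}=2\int_s^\infty\mathbf 1\{\|z\|\le r\}r^{-3}dr .
$$

For $r\ge\sigma_3$, we have $\pi(r)\asymp\min(1,r/\sigma_1)\min(1,r/\sigma_2)$. With $a_j=\sigma_j\vee s$, integration gives

$$
\int_{a_3}^\infty\pi(r)r^{-3}dr\asymp\frac{1+\log(a_2/a_3)}{a_1a_2}-\frac1{2a_1^2}\asymp J_g(s).
$$

Finally, $\pi(r)\le Cr^3/(\sigma_1\sigma_2\sigma_3)$. If $s<\sigma_3$, the range $s<r<\sigma_3$ therefore adds at most $C/(\sigma_1\sigma_2)\le CJ_g(s)$.

*Part 3.* Some coordinate $j$ has $e_j^2\mu_j\ge\kappa\sigma_1^2/(2k)$. Let $r\le2\sigma_1$, so that $\min(1,r/\sqrt{\mu_j})\asymp r/\sigma_1$. For fixed values of the other coordinates, the event $|e'z|\le\eta r$ confines $\xi_j$ to an interval of length at most $C\eta r/\sigma_1$. Integrating the other coordinates as in (A.1),

$$
\mathbb P_g(\|z\|\le r,\ |e'z|\le\eta r)\le C\eta\,\pi(r).
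$$

For a small constant $\eta$, Part 1 now yields $\mathbb E_g[(e'z)^2\mathbf 1\{\|z\|\le r\}]\ge cr^2\pi(r)$. Hence

$$
\mathbb E_g\frac{(e'z)^2}{(s\vee\|z\|)^4}=4\int_s^\infty\mathbb E_g\big[(e'z)^2\mathbf 1\{\|z\|\le r\}\big]\frac{dr}{r^5}\ge c\int_s^{2\sigma_1}\frac{\pi(r)}{r^3}dr .
$$

Since $\pi\asymp1$ on $[\sigma_1,\infty)$, the last integral is comparable to the integral over $(s,\infty)$. Apply Part 2. ∎

**Lemma A.2.** *Under Assumptions 1–3 and 4(a), there is $c_1=c_1(k,K,\kappa)>0$ such that, for all $t$ and all $s>0$,*

$$
\sum_g\mathbb E\log\frac{s^2+\|z_g-t\|^2}{s^2+\|z_g\|^2}\ge c_1\|t\|^2Q(s\vee\|t\|).
$$

The proof uses the low-variance directions of a Gaussian-weighted covariance matrix, a device that also appears in Diakonikolas et al. (2025).

**Proof.** *Step 1: one cluster at one scale.* Write $t=ve$ with $\|e\|=1$ and $v\ge0$. Put

$$
F_r(v)=\mathbb E_ge^{-\|z-ve\|^2/r^2},\qquad\Gamma=\frac{2\,\mathbb E_g[zz'e^{-\|z\|^2/r^2}]}{r^2F_r(0)}.
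$$

The function $F_r$ is even and is maximal at zero, and $F_r''(0)=-2r^{-2}F_r(0)(1-e'\Gamma e)$. Since this holds for every $e$, we have $0\preceq\Gamma\preceq I_k$.

Let $P$ project on the eigenvectors with $\mu_j\le2\sigma_3^2/\kappa$, and suppose that $\|Pe\|^2\ge\kappa/4$. Let $r\ge C_0(v\vee\sigma_3)$, where $C_0^2\ge2/\kappa$. By (A.1), $\operatorname{tr}(P\Gamma P)\le C/C_0^2$. Therefore

$$
\|\Gamma^{1/2}e\|\le\|\Gamma^{1/2}Pe\|+\|(I_k-P)e\|\le C/C_0+(1-\kappa/4)^{1/2}.
$$

For large $C_0$, this gives $e'\Gamma e\le1-\kappa/8$.

By Anderson's theorem and Lemma A.1, for every $x$,

$$
|F_r^{(4)}(x)|\le Cr^{-4}\,\mathbb E_ge^{-\|z-xe\|^2/(2r^2)}\le Cr^{-4}F_r(0).
$$

After enlarging $C_0$ if necessary, Taylor's formula gives

$$
F_r(0)-F_r(v)\ge F_r(0)\Big(\frac{\kappa v^2}{8r^2}-\frac{Cv^4}{r^4}\Big)\ge c\,\pi(r)\frac{v^2}{r^2}. \tag{A.2}
$$

*Step 2: summing over scales and clusters.* By Frullani's integral,

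$$
\mathbb E_g\log\frac{s^2+\|z-t\|^2}{s^2+\|z\|^2}=2\int_0^\infty e^{-s^2/r^2}\{F_r(0)-F_r(v)\}\frac{dr}r .
$$

Fubini's theorem applies because the logarithm is bounded and, for fixed $z$, the integrand has a constant sign.

The integrand on the right is non-negative. If $\|Pe\|^2\ge\kappa/4$, keep only $r\ge C_0(s\vee v\vee\sigma_3)$. By (A.2) and Lemma A.1, the integral is then at least $cv^2J_g(s\vee v)$.

Finally, $(I_k+V/\sigma_3^2)^{-1}\preceq P+(\kappa/2)I_k$. By Assumption 4(a), the group average of $\mathbb E\|Pe\|^2$ is at least $\kappa/2$. The group average of $\mathbb P(\|Pe\|^2\ge\kappa/4)$ is thus at least $\kappa/4$. Since $J_g$ is constant within groups and $J\asymp Q$, the lemma follows. ∎

**Lemma A.3.** *Under the assumptions of Lemma A.2, there are constants $\alpha,\gamma\in(0,1/8]$, depending only on $(k,K,\kappa)$, with the following property. Let*

$$
\rho=\rho(t,\tau)=\tau\vee\alpha\|t\|,\qquad S(t,\tau)=\sum_g\log\frac{\tau^2+\|z_g-t\|^2}{\rho^2+\|z_g\|^2}.
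$$

*Then $\mathbb Ee^{-\gamma S(t,\tau)}\le\exp\{-c\|t\|^2Q(\rho)\}$ for all $t$ and all $\tau>0$.*

**Proof.** Let $v=\|t\|$ and $R=\rho\vee v$. Since $R\le\rho/\alpha$, we have $\alpha^2Q(\rho)\le Q(R)\le Q(\rho)$. Write $S=\sum_g(A_g-B_g)$, where

$$
A_g=\log\frac{\rho^2+\|z_g-t\|^2}{\rho^2+\|z_g\|^2},\qquad B_g=\log\frac{\rho^2+\|z_g-t\|^2}{\tau^2+\|z_g-t\|^2}.
$$

*Step 1: the terms $A_g$.* The vectors $(\rho,z_g-t)$ and $(\rho,z_g)$ have norms at least $\rho$, and these norms differ by at most $v\le\rho/\alpha$. Hence $|A_g|\le C_\alpha v(\rho^2+\|z_g\|^2)^{-1/2}$, which is bounded by a constant depending only on $\alpha$. A second-order expansion of the exponential and Lemma A.2 give

$$
\log\mathbb E\exp\Big(-2\gamma\sum_gA_g\Big)\le(-2c_1\gamma+C_\alpha'\gamma^2)\,v^2Q(R).
$$

*Step 2: the terms $B_g$.* These vanish unless $\tau<\alpha v$. In that case $R=v$ and

$$
e^{B_g/4}-1\le q(\|z_g-t\|),\qquad q(r)=\min\{(\alpha v/r)^2,(\alpha v/r)^{1/2}\}.
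$$

For $r\le v$, place balls of radius $r$ at the points $(1-2ir/v)t$, $0\le i\le\lfloor v/(2r)\rfloor$. They have disjoint interiors and lie in $\{\|z\|\le2v\}$. By Anderson's theorem, each is at least as probable as the first. Thus

$$
\mathbb P(\|z_g-t\|\le r)\le\frac{2r}v\,\mathbb P(\|z_g\|\le2v)\le10rvQ_g(v).
$$

For $r>v$, use $\mathbb P(\|z_g-t\|\le r)\le\mathbb P(\|z_g\|\le r)$. Since $\int_0^\infty r|q'(r)|dr=3\alpha v$,

$$
\mathbb Eq(\|z_g-t\|)=\int_0^\infty\mathbb P(\|z_g-t\|\le r)|q'(r)|dr\le30\alpha v^2Q_g(v)+\alpha^2v^2\,\mathbb E(v\vee\|z_g\|)^{-2}.
$$

The right side is at most $32\alpha v^2Q_g(v)$. As $8\gamma\le1$, Jensen's inequality gives $\log\mathbb Ee^{2\gamma B_g}\le256\gamma\alpha v^2Q_g(R)$.

*Step 3: combining the bounds.* By independence and the Cauchy–Schwarz inequality,

$$
\log\mathbb Ee^{-\gamma S}\le-\gamma\,(c_1-128\alpha-C_\alpha'\gamma/2)\,v^2Q(R).
$$

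Choose first $\alpha$ and then $\gamma$ so that the bracket is at least $c_1/2$. ∎

The next lemma integrates this pointwise bound, in the spirit of Ibragimov and Has'minskii (1981). Define

$$
T(s)=L(0,s)-\inf_{s'>0}L(0,s'),\qquad\mathcal N=\Big\{(t,\tau):\|t-\tilde\theta\|\le\frac{\tilde\tau}{\sqrt m},\ \ 1\le\frac\tau{\tilde\tau}\le1+\frac1{\sqrt m}\Big\}.
$$

We will use two identities. For every $h\ge0$,

$$
sT'(s)=2\{\hat\Phi(s)-m\},\qquad\int h(\rho)\frac{dt\,d\tau}{\rho^{k+1}}=C\int_0^\infty h(s)\frac{ds}s. \tag{A.3}
$$

The second holds because the volume of $\{\rho\le s\}$ is proportional to $s^{k+1}$.

**Lemma A.4.** *Under the assumptions of Lemma A.2, let $2\gamma m\ge k+1$. Let $D$ be a non-random Borel set, $T_0$ a non-random measurable function, and $\mathcal E$ an event on which $T\ge T_0$. Then*

$$
\mathbb P(\mathcal E,\ \mathcal N\subset D)\le Cm^{(k+1)/2}\int_D\exp\{-c\|t\|^2Q(\rho)-\gamma T_0(\rho)\}\frac{dt\,d\tau}{\rho^{k+1}}.
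$$

**Proof.** By $\log x\le x-1$ and (4), every $(t,\tau)\in\mathcal N$ satisfies

$$
L(t,\tau)-L(\tilde\theta,\tilde\tau)\le m\Big\{\frac{\|t-\tilde\theta\|^2}{\tilde\tau^2}+\frac{\tau^2}{\tilde\tau^2}-1-2\log\frac\tau{\tilde\tau}\Big\}\le3 .
$$

Since $(\tilde\theta,\tilde\tau)$ is a global minimizer, it follows that

$$
S(t,\tau)+2m\log(\rho/\tau)+T(\rho)=L(t,\tau)-\inf_sL(0,s)\le3 .
$$

On $\mathcal E$, therefore, $e^{-\gamma S-\gamma T_0(\rho)}\rho^{-k-1}\ge e^{-3}\tau^{-k-1}$ throughout $\mathcal N$. The integral of $\tau^{-k-1}$ over $\mathcal N$ is at least $cm^{-(k+1)/2}$. The event in the lemma thus implies

$$
\int_De^{-\gamma S(t,\tau)-\gamma T_0(\rho)}\frac{dt\,d\tau}{\rho^{k+1}}\ge cm^{-(k+1)/2}.
$$

Apply Markov's inequality, Tonelli's theorem and Lemma A.3. ∎

**Proof of Theorem 2.1.** Let $s_0=\delta_G(n)$. By Lemma A.1, $\Phi(s_0)\ge cn\ge4m$ when $n\ge Cm$. By Chernoff's bound, the event $\mathcal E=\{\hat\Phi(s_0)\ge2m\}$ fails with probability at most $e^{-cn}$. On $\mathcal E$, (A.3) and the monotonicity of $\hat\Phi$ give

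$$
T(s)\ge T_0(s):=2m\max\{0,\log(s/s_0)\}.
$$

On $\mathcal N$ we have $\rho\ge\rho(\tilde\theta,\tilde\tau)/2$. Hence $\|\tilde\theta\|>4ys_0/\alpha$ implies $\mathcal N\subset D=\{\rho\ge2ys_0\}$. By Lemma A.4 and (A.3),

$$
\mathbb P(\mathcal E,\ \|\tilde\theta\|>4ys_0/\alpha)\le Cm^{(k+1)/2}\int_{2ys_0}^\infty\Big(\frac{s_0}s\Big)^{2\gamma m}\frac{ds}s\le(2y)^{-\gamma m}
$$

for all $m$ larger than a constant $m_0$. This proves the inequality.

Under Assumption 5, (3) gives $\delta_G(n)\le n\delta_G$ for each fixed $n$ and all large $G$. Taking $n$ and $y$ large proves the last claim. ∎

**Proof of Theorem 2.2.** *Step 1: the model.* Let the $O_g$ be independent, unobserved and uniformly distributed orthogonal matrices. Given $O_g$, take $\epsilon_g\sim N(0,\Omega_g)$, where

$$
\Lambda_g=\operatorname{diag}(\sigma_{g1}^2,\sigma_{g2}^2,\sigma_{g3}^2,\dots,\sigma_{g3}^2),\qquad\Omega_g=X_gO_g\Lambda_gO_g'X_g'+M_g .
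$$

Then $V_g=O_g\Lambda_gO_g'$. The eigenvalues of $\Omega_g$ on the span of $X_g$ are within a factor $K$ of those of $N_g\Lambda_g$, and the others equal one. Assumptions 1–3 follow. Assumption 4 holds with singleton groups and $\kappa=1/(2k)$.

The residual $M_gY_g$ is independent of $\hat\theta_g$, and its law does not involve $\theta$. The $\hat\theta_g$ are therefore sufficient. Their unconditional covariance is $(\operatorname{tr}\Lambda_g/k)I_k$. By the Gauss–Markov theorem, a linear unbiased estimator has mean squared error at least

$$
\Big(\sum_g1/\operatorname{tr}\Lambda_g\Big)^{-1}\ge\Big(\sum_g\sigma_{g1}^{-2}\Big)^{-1}.
$$

*Step 2: the lower bound.* The vector $z_g$ is spherically symmetric. Its squared length is distributed as $\xi'\Lambda_g\xi=\|\xi\|^2\omega'\Lambda_g\omega$, where $\xi\sim N(0,I_k)$ and $\omega=\xi/\|\xi\|$ is independent of $\|\xi\|$. Hence $z_g$ has the law of $\varsigma_g\zeta_g$, where $\varsigma_g^2=\omega'\Lambda_g\omega$ and $\zeta_g\sim N(0,I_k)$ is independent of $\varsigma_g$.

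Revealing $\varsigma_g$ can only lower the affinity. For two parameters at distance $s$, one minus the affinity in cluster $g$ is thus at most

$$
\mathbb E\big[1-e^{-s^2/(8\varsigma_g^2)}\big]\le(k+1)\,\mathbb E\frac{s^2}{s^2+k\varsigma_g^2}\le(k+1)s^2Q_g(s).
$$

The last step is Jensen's inequality. The sum over $g$ is at most $Cs^2J(s)$. For $s=\eta\delta_G$ with $\eta\le1$, this is at most $C\eta$ by (3). Choose $\eta$ small and apply the two-point bound. ∎

**Proof of Theorem 2.3.** Let $\psi(z,\tau)=z/(\tau^2+\|z\|^2)$ and $\Sigma(s)=\sum_g\mathbb E[\psi(z_g,s)\psi(z_g,s)']$. Define $\tau_G$ by $\Phi(\tau_G)=m$, and put $n_G=m/\tau_G^2=Q(\tau_G)$. By Lemma A.1 and (3), $\tau_G\asymp\delta_G(m)=o(\sigma_*)$.

*Step 1: non-degeneracy.* Fix a unit vector $e$. By Assumptions 2 and 4(b), the group average of $\mathbb P(e'V_ge\ge\kappa\sigma_{g1}^2/2)$ is at least $\kappa/(2K)$. Part 3 of Lemma A.1 gives, for $s\le\sigma_*$,

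$$
\Sigma(s)\succeq cQ(s)I_k,\qquad s\Phi'(s)=2s^2\operatorname{tr}\Sigma(s)\ge c\,\Phi(s). \tag{A.4}
$$

*Step 2: we show that $\tilde\tau/\tau_G\to1$ and $\tilde\theta/\tau_G\to0$ in probability.* Fix $\eta\in(0,1/4]$. Note that $\operatorname{Var}\hat\Phi(s)\le\Phi(s)$. By (A.4) and Chebyshev's inequality, there is $c_\eta>0$ such that, with probability tending to one,

$$
\hat\Phi(e^\eta\tau_G)\ge(1+c_\eta)m,\qquad\hat\Phi(e^{-\eta}\tau_G)\le(1-c_\eta)m .
$$

On this event, (A.3) gives $T(s)\ge2c_\eta m\max\{0,|\log(s/\tau_G)|-\eta\}$. Apply Lemma A.4 with

$$
D=\{|\log(\rho/\tau_G)|\ge2\eta\}\cup\{\|t\|\ge\eta\tau_G\}.
$$

The integral over the first set is exponentially small in $m$, by (A.3). The rest of $D$ has bounded measure under $\rho^{-k-1}dt\,d\tau$, and on it $\|t\|^2Q(\rho)\ge\eta^2e^{-4\eta}m$. Its contribution is also exponentially small.

Thus, with probability tending to one, $\mathcal N$ contains a point outside $D$. At that point $\alpha\|t\|<\rho$, so $\rho=\tau$. Since $m\to\infty$ and $\eta$ is arbitrary, the claim follows.

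*Step 3: the two matrices.* Put

$$
\hat H(t,\tau)=\sum_g\nabla_z\psi(z_g-t,\tau),\qquad\hat\Sigma(t,\tau)=\sum_g\psi(z_g-t,\tau)\psi(z_g-t,\tau)',
$$

and let $H=\mathbb E\hat H(0,\tau_G)$ and $\Sigma=\Sigma(\tau_G)$. At $s=\tau_G$, the left side of Lemma A.2 equals $t'Ht+o(\|t\|^2)$ as $t\to0$. Hence $H\succeq c_1n_GI_k$. Also $\Sigma\succeq cn_GI_k$ by (A.4), and both matrices are $\preceq Cn_GI_k$.

The summands are smooth and homogeneous of degree $-2$ in $(z_g-t,\tau)$. At $(0,\tau_G)$, each entry of the two sums therefore has variance at most $Cn_G/\tau_G^2=Cn_G^2/m$. For $\|t\|+|\tau-\tau_G|\le\tau_G/2$, the gradients of the sums are bounded by

$$
C\tau_G^{-1}\sum_g(\tau_G^2+\|z_g\|^2)^{-1}=O_P(n_G/\tau_G).
$$

Step 2 then gives

$$
\sup_{0\le v\le1}\|\hat H(v\tilde\theta,\tilde\tau)-H\|=o_P(n_G),\qquad\|\hat\Sigma-\Sigma\|=o_P(n_G). \tag{A.5}
$$

*Step 4: the score.* Let $U(\tau)=\sum_g\psi(z_g,\tau)$. By symmetry, the summands of $U$ and of $\partial_\tau U$ have mean zero. Hence $\mathbb E\|\partial_\tau U\|^2\le Cn_G/\tau_G^2$ for $|\tau/\tau_G-1|\le1/2$. Integrating,

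$$
\mathbb E\sup_{|\tau/\tau_G-1|\le\eta}\|U(\tau)-U(\tau_G)\|\le C\eta\sqrt{n_G}.
$$

Therefore $U(\tilde\tau)=U(\tau_G)+o_P(\sqrt{n_G})$. The summands of $U(\tau_G)$ are bounded by $1/\tau_G=o(\sqrt{n_G})$. Lindeberg's theorem gives $\Sigma^{-1/2}U(\tau_G)\xrightarrow{d}N(0,I_k)$.

By (4),

$$
U(\tilde\tau)=\Big\{\int_0^1\hat H(v\tilde\theta,\tilde\tau)\,dv\Big\}\tilde\theta .
$$

With (A.5), this yields $\tilde\theta=H^{-1}U(\tau_G)+o_P(n_G^{-1/2})$ and $\hat\Xi=H^{-1}\Sigma H^{-1}+o_P(n_G^{-1})$. The eigenvalues of $H^{-1}\Sigma H^{-1}$ are $\asymp n_G^{-1}\asymp\delta_G(m)^2/m$. Slutsky's theorem completes the proof. ∎

**Proof of Theorem 2.4.** *Step 1: one cluster.* Fix a large $y\ge1$ and put $\tau=yG_0/G$. Then $\tau\ge yN^{-1/4}$ and $\tau\to0$. Define

$$
\mathcal A_g=\{s_g^2\le\sigma_u^2+\tau^2\},\qquad\mathcal G_g=\{\|M_g\ell_g\|^2\ge N_g/K\}.
$$

On $\mathcal G_g$, completing the square gives $s_g^2=\sigma_u^2+b(f_g+a)^2+d$, where

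$$
b=\frac{\|M_g\ell_g\|^2}{N_g}\in[K^{-1},K],\qquad a=\frac{\ell_g'M_gu_g}{\|M_g\ell_g\|^2},\qquad d=\frac{\|M_g^*u_g\|^2}{N_g}-\sigma_u^2 .
$$

Here $M_g^*$ projects on the orthogonal complement of $X_g$ and $\ell_g$. Put

$$
\zeta=|a|+|d|^{1/2}+\|(X_g'X_g)^{-1}X_g'u_g\|
$$

on $\mathcal G_g$, and $\zeta=0$ elsewhere. The pair $(\zeta,\mathbf 1_{\mathcal G_g})$ is independent of $f_g$.

Given $\mathcal F_g$, the variable $\|M_g^*u_g\|^2$ has mean within $(k+1)K$ of $\operatorname{tr}\Psi_g$ and variance at most $2K^2N_g$. The other two terms in $\zeta$ are norms of centered Gaussian vectors with variances at most $C/N$. Assumption 6 therefore gives

$$
\mathbb E\zeta^4\le C/N\le C\tau^4/y^4 .
$$

On $\mathcal A_g\cap\mathcal G_g$, both $|f_g|$ and $\|z_g\|$ are at most $C(\tau+\zeta)$. The density of $f_g$ is bounded, and $\mathbb E_g\|z_g\|^2\le C$. Hence

$$
\mathbb E\big[\|z_g\|^2\mathbf 1_{\mathcal A_g}\big]\le C\,\mathbb E(\tau+\zeta)^3+C\,\mathbb P(\mathcal G_g^c)\le C\tau^3. \tag{A.6}
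$$

Conversely, for a small constant $c_2$, the event $\mathcal A_g$ occurs whenever $\mathcal G_g$ occurs, $\zeta\le c_2\tau$ and $|f_g|\le c_2\tau$. For large $y$ and $N$, the first two conditions hold together with probability at least $1/2$. Thus $\mathbb P(\mathcal A_g)\ge c\tau$.

*Step 2: the upper bound.* The expected number of events $\mathcal A_g$ that occur is at least $cyG_0$. For large $y$, Chernoff's bound shows that the event $\mathcal E$ that at least $G_0$ of them occur fails with probability at most $e^{-cy}$. On $\mathcal E$, every selected cluster satisfies $\mathcal A_g$.

Changing the sign of one $\epsilon_g$ preserves the joint law and all the residual variances, and it reverses $z_g$. The cross terms therefore vanish, and (A.6) gives

$$
\mathbb E\big[\|\bar\theta\|^2\mathbf 1_{\mathcal E}\big]\le G_0^{-2}\sum_g\mathbb E\big[\|z_g\|^2\mathbf 1_{\mathcal A_g}\big]\le Cy^3G_0/G^2\le Cy^3\bar\delta_G^2 .
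$$

Markov's inequality, with $y$ large, proves the upper bound.

*Step 3: a model for the lower bound.* Let $x_g$ be the first column of $X_g$. Take $\Psi_g=I$ and $\ell_g=\beta_gx_g+\eta_g$. The entries of $\eta_g$ are independent random signs, and $\beta_g$ is independent of them with density $w(\beta)=2\sin^2(\pi\beta)$ on $[1,2]$. This density is continuously differentiable on $\mathbb R$ and has finite Fisher information for location.

We have $\|M_g\ell_g\|^2=N_g-\|(I-M_g)\eta_g\|^2$, and the last term has mean $k$. Assumption 6 follows from Markov's inequality.

Let $\theta=(t,0,\dots,0)'$. Then $Y_g=x_g(t+p)+R$, where $p=\beta_gf_g$ and $R=f_g\eta_g+u_g$. It is enough to bound the squared Hellinger distance $\mathsf h^2(t)$ between the laws of $(t+p,R)$ and $(p,R)$.

Given $f_g=f$, the variable $p$ is independent of $R$ and has Fisher information $C/f^2$ for location. Revealing $f_g$ therefore gives

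$$
\mathsf h^2(t)\le\mathbb E\min(2,Ct^2/f_g^2)\le C|t|. \tag{A.7}
$$

*Step 4: the Fisher information.* Let $\varphi$ be the standard normal density. Given $f_g=f$, the density of $R$ is

$$
\nu(R\mid f)=\prod_i\varphi(R_i)e^{-f^2/2}\cosh(fR_i).
$$

The score in $f$ of one coordinate is $-f+R_i\tanh(fR_i)$, which is at most $|f|(1+R_i^2)$ in absolute value. For $|f|\le1$, the Fisher information of $\nu$ is thus at most $CNf^2$.

For $p\ne0$, the joint density of $(p,R)$ has two representations as a mixture:

$$
q(p,R)=\int\beta^{-1}\varphi(p/\beta)\,\nu(R\mid p/\beta)\,w(\beta)\,d\beta=\int|f|^{-1}w(p/f)\,\nu(R\mid f)\,\varphi(f)\,df .
$$

The first shows that $q$ is positive and smooth everywhere. By the Cauchy–Schwarz inequality, $(\partial_pq)^2/q$ is at most the mixture of the same expression for the components of either representation.

Let $r=N^{-1/4}$. Use the first representation on $|p|\le r$, where $|p/\beta|\le r$. Use the second on $|p|>r$, where only $|f|\ge r/2$ contributes. Then

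$$
\iint\frac{(\partial_pq)^2}q\,dp\,dR\le C\int_{|f|\le r}Nf^2\varphi(f)\,df+C\int_{|f|\ge r/2}\frac{\varphi(f)}{f^2}\,df\le C(Nr^3+r^{-1})\le CN^{1/4}.
$$

Hence $\mathsf h^2(t)\le Ct^2N^{1/4}$. Together with (A.7), this shows that the sum of the squared distances over clusters is at most $CG\min(|t|,t^2N^{1/4})$. For $t=\eta\bar\delta_G$ with a small constant $\eta$, the affinity of the full sample is at least $7/8$. The two-point bound completes the proof. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6, 170–176.

Chierichetti, F., Dasgupta, A., Kumar, R., Lattanzi, S. (2014). Learning entangled single-sample Gaussians. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Compton, S., Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. *Proceedings of the ACM Symposium on Theory of Computing*. arXiv:2312.02417.

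Dey, S., Basak, G. K., Das, S. (2026a). Testing cross-sectional dependence in clustered data. arXiv:2611.20009.

Dey, S., Basak, G. K., Das, S. (2026b). Linear regression: Inference based on cluster estimates. arXiv:2602.04691.

Diakonikolas, I., Kane, D. M., Liu, S., Pittas, T. (2025). Entangled mean estimation in high-dimensions. arXiv:2501.05425.

Djogbenou, A. A., MacKinnon, J. G., Nielsen, M. Ø. (2019). Asymptotic theory and wild bootstrap inference with clustered errors. *Journal of Econometrics* 212, 393–412.

Han, Y., Shetty, A., Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

Hansen, B. E., Lee, S. (2019). Asymptotic theory for clustered samples. *Journal of Econometrics* 210, 268–290.

Ibragimov, I. A., Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kent, J. T., Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Annals of Statistics* 19, 2102–2119.

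Moulton, B. R. (1990). An illustration of a pitfall in estimating the effects of aggregate variables on micro units. *Review of Economics and Statistics* 72, 334–338.

Neyman, J., Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Pensia, A., Jog, V., Loh, P.-L. (2019). Estimating location parameters in entangled single-sample distributions. arXiv:1907.03087.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
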